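# Normalised $\mathcal G$-variation in $\mathcal L^p$-spaces and resonant activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Šámalová proved that the $\mathcal G$-variation of a function in $\mathcal L^p$ is the same for all sigmoidal activation functions. We ask whether this remains true when a network is measured by its $\mathcal L^p$ norm instead of by its output weights. We answer the question on the unit ball of $\mathbb R^d$, $d\ge2$, for a class of analytic sigmoids with exponential or power tails. Call a sigmoid with tail $|t|^{-\nu}$ resonant if $(d+1)/p-2\nu$ is a nonnegative integer. Without resonance, every network with $n$ units and arbitrary weights is approximated by $N$ Heaviside units with relative error $C_n/N$. With resonance, the worst relative error for a suitable fixed $n$ equals $1$ for every $N$. In particular, the gap between the rates of arctangent and logistic networks in $\mathcal L^2$ can be arbitrarily large if and only if $d$ is odd.

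**Keywords:**
Neural networks, rates of approximation, $\mathcal G$-variation, sigmoidal functions, unbounded weights

Does the choice of a sigmoid affect which functions a one-hidden-layer network approximates well? Šámalová [Sa08, Theorem 2.9], extending an argument of [KKK97], showed that all sigmoids define the same $\mathcal G$-variation. Hence the estimates of Maurey, Jones and Barron, in their usual form, cannot tell them apart. That form charges a network for its output weights, however, and a network of small norm may have very large weights. We ask what the same estimates say when only the norm is charged. The answer depends on an arithmetic relation between the dimension, the exponent $p$ and the tail of the sigmoid.

In Section 1 we review the known estimates, define the normalised variation and state the two main theorems.

In Section 2 we represent smooth functions that live on a slab or a cap of the ball by series of ridge functions, with bounds independent of the slab or cap.

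In Section 3 we decompose a non-resonant network into such functions. The difficulty is that its units may cancel each other to high order and on many scales at once.

In Section 4 we treat the resonant case and compare rates of approximation for concrete sigmoids.

## 1 Rates of Approximation and Normalised Variation

Throughout, $d\ge2$, $1<p<\infty$, $B$ is the closed unit ball of $\mathbb R^d$, and $\|\cdot\|_p$ is the norm of $\mathcal L^p(B)$. A *sigmoid* is a nondecreasing function with limits $0$ and $1$ at $\mp\infty$, and $\vartheta$ is the Heaviside function. We put $\mathcal G_\sigma=\{\pm\sigma(a\cdot x+b):a\in\mathbb R^d,\ b\in\mathbb R\}$. The set of linear combinations of at most $n$ elements of $\mathcal G$ is $\operatorname{span}_n\mathcal G$.

### 1.1 Known Estimates

For a bounded symmetric set $\mathcal G\subseteq\mathcal L^p(B)$, the $\mathcal G$-variation [Ku97] is $\|f\|_{\mathcal G}=\inf\{c>0:f\in\operatorname{cl}\operatorname{conv}c\,\mathcal G\}$.

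**Theorem 1.1 (Rates with $\mathcal G$-variation [Ps81, Jo92, Ba93, DDGS93])** *With $s_{\mathcal G}=\sup_{g\in\mathcal G}\|g\|_p$ and a constant $C$ depending only on $p$,*
$$\|f-\operatorname{span}_N\mathcal G\|_p\le C\,s_{\mathcal G}\|f\|_{\mathcal G}\,N^{1/\min(p,2)-1}.$$

The result of [Sa08] is that $\|f\|_{\mathcal G_\sigma}=\|f\|_{\mathcal G_\vartheta}$ for every sigmoid. But Theorem 1.1 also applies to
$$\mathcal G_\sigma^n=\{g\in\operatorname{span}_n\mathcal G_\sigma:\|g\|_p\le1\},$$
and then it bounds the error of networks with $nN$ units. We call $\|f\|_{\sigma,n}=\|f\|_{\mathcal G_\sigma^n}$ the *normalised variation*. It is the least value of $s_{\mathcal G}\|f\|_{\mathcal G}$ over all sets $\mathcal G$ made of $n$-unit networks. Our question is whether it is independent of $\sigma$ and $n$, up to constant factors.

With bounded output weights, the approximation exponent of the variation ball in $\mathcal L^2$ is the same for all sigmoids [SiXu24]. With unbounded weights, the specially constructed sigmoid of Maiorov and Pinkus [MaPi99] approximates every continuous ridge function with three units. Some regularity of the tails must therefore be assumed.

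Variation with respect to rescaled single ReLU units was studied by DeVore, Nowak, Parhi and Siegel [DNPS25] and by Yang and Shi [YaSh26], who showed that it depends on the boundary of the domain. Normalised ridge atoms also underlie the spaces of Candès [Ca98]. The theorems below concern whole networks whose units may cancel, and they compare different activation functions.

The closest analogue we know is one-dimensional. For rational functions $r$ of degree $n$ on an interval, the inequality $\|r^{(s)}\|_{1/(s+1/p)}\le cn^s\|r\|_p$ holds when $1/p$ is not a positive integer and fails when it is; see Pekarskii and Stahl [PeSt95]. There all exceptional exponents satisfy $p\le1$. For networks in several variables they include $p=2$.

### 1.2 Resonance

We call a sigmoid *regular* if it is real analytic on $\mathbb R$, satisfies $\sigma(t)+\sigma(-t)=1$, and for large $t$ has one of the forms
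$$\text{(E)}\quad\sigma(-t)=e^{-t}h(e^{-t}),\qquad\qquad\text{(P)}\quad\sigma(-t)=t^{-\nu}h(1/t),\quad\nu\ge1,$$
where $h$ is analytic at $0$ and $h(0)\neq0$. The logistic function, which gives the same networks as $(1+\tanh)/2$, is of type (E). The sigmoids $\frac12+\frac1\pi\arctan t$ and $\frac12+\frac{t}{2\sqrt{1+t^2}}$ are of type (P), with $\nu=1$ and $\nu=2$.

Put
$$j_*=\frac{d+1}{p}-2\nu.\tag{1.1}$$
A regular sigmoid is *resonant* if it is of type (P) and $j_*\in\{0,1,2,\dots\}$. For type (E) we set $\nu=d+1$ as a convention, so that $j_*<0$.

A *slab* is a set $S=\{x\in B:\omega\cdot x\in I\}$, where $\omega\ne0$ and $I$ is a bounded interval. Let $\mathcal S$ consist of the functions $\pm|S|^{-1/p}1_S$, for all slabs of positive volume $|S|$.

**Theorem 1.2 (Non-resonant sigmoids)** *Let $\sigma$ be regular and not resonant, or let $\sigma=\vartheta$. For each $n$ there is $C_n=C_n(\sigma,d,p)$ such that all $g\in\operatorname{span}_n\mathcal G_\sigma$ and all $N\ge1$ satisfy*
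$$\|g\|_{\mathcal S}\le C_n\|g\|_p,\qquad\|g-\operatorname{span}_N\mathcal G_\vartheta\|_p\le\frac{C_n}{N}\|g\|_p.$$
*Consequently $\|f\|_{\sigma,n}\le\|f\|_{\mathcal S}\le C_n\|f\|_{\sigma,n}$ for all $f\in\mathcal L^p(B)$ and $n\ge2$.*

**Theorem 1.3 (Resonant sigmoids)** *Let $\sigma$ be any sigmoid with $\sigma(-t)\sim ct^{-\nu}$ as $t\to\infty$, where $c,\nu>0$ and $j_*$ is a nonnegative integer. Let $\varrho$ be any activation function covered by Theorem 1.2, and let $n\ge j_*+1$. Then $\|\cdot\|_{\mathcal S}$ is unbounded on $\mathcal G_\sigma^n$, and*
$$\sup_{g\in\mathcal G_\sigma^n}\|g-\operatorname{span}_N\mathcal G_\varrho\|_p=1\qquad\text{for every }N.$$

The order $1/N$ in Theorem 1.2 is exact for every regular sigmoid. Indeed, $\sigma(x_1)$ has derivative bounded below on some cube in $B$, while a Heaviside network has at most $N$ jumps on each segment parallel to the first axis.

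## 2 Representations by Ridge Functions

In Section 2.1 we introduce one quantity that controls both estimates of Theorem 1.2. In Section 2.2 we bound it for localised smooth functions.

### 2.1 Ridge Pieces

A *ridge piece* is a function $\psi(\omega\cdot x)$, where $\psi$ has bounded variation on $\mathbb R$ and vanishes outside a bounded interval $I$. Its *cost* is $\operatorname{Var}(\psi)|S|^{1/p}$, where $S$ is the corresponding slab. Define
$$\Lambda(f)=\inf\sum_i(\text{cost of }f_i)^{1/2},$$
the infimum being over all series of ridge pieces with $f=\sum f_i$ in $\mathcal L^p(B)$. The functional $\Lambda$ is countably subadditive, and $\Lambda^2$ is homogeneous of degree one.

**Lemma 2.1 (Rates from ridge pieces)** *With an absolute constant $C$,*
$$\|f\|_{\mathcal S}\le\Lambda(f)^2,\qquad\|f-\operatorname{span}_N\mathcal G_\vartheta\|_p\le C\Lambda(f)^2/N.$$

**Proof:** Almost everywhere $\psi=\int1_{I\cap[t,\infty)}\,\mathrm d\psi(t)$. So the $\mathcal S$-variation of a piece is at most its cost, which gives the first bound.

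For $N\ge2$, cut $I$ into $N-1$ intervals, in the interior of each of which $\psi$ varies by at most $\operatorname{Var}(\psi)/(N-1)$. This shows that $N$ Heaviside units approximate a piece of cost $c$ within $Cc/(N+1)$. For $N\le1$ the zero function does so. Given pieces of costs $c_i$ with $\Sigma=\sum\sqrt{c_i}$, allot $\lfloor N\sqrt{c_i}/\Sigma\rfloor$ units to the $i$-th piece. The total error is at most $C\Sigma^2/N$. □

### 2.2 Charts and Atoms

A *chart* $(\omega,t,r,w)$, where $|\omega|=1$, $w>0$, $0\le t\le w^2$ and $0<r\le w^2$, is the coordinate system
$$y_1=\frac{1-\omega\cdot x-t}{r},\qquad y'=\frac{x'}{w}.$$
Here $x'\in\mathbb R^{d-1}$ is the component of $x$ orthogonal to $\omega$, written in an orthonormal basis. The *weight* of the chart is $W=(rw^{d-1})^{1/p}$, so that $\mathrm dx=W^p\,\mathrm dy$. Since $|x'|^2\le2(1-\omega\cdot x)$ on $B$, in every chart the ball lies in
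$$\Pi=\{y:|y'|^2\le2(1+|y_1|)\}.$$

An *atom of radius $A$* is the restriction to $B$ of $F(y)$, where $F\in C^m(\mathbb R^d)$ is supported in $|y|\le A$. Its *size* is $W\|F\|_{C^m}$. We fix a smooth even function $\chi$ that equals $1$ on $[-5,5]$ and vanishes outside $[-6,6]$.

**Theorem 2.2 (Atoms)** *There is $m=m(d)\ge d$ such that every atom $F$ of radius $A$, in any chart, satisfies $\Lambda(F)^2\le C(A,d,p)\cdot\operatorname{size}(F)$.*

**Proof:** We take $m=2M$, with $M=M(d)$ chosen in (C), and assume $A\ge9$. We write $F$ as a series of ridge pieces plus much smaller atoms, and then iterate.

**(A) Removing moments.** For $0\le j<M$ put $\mu_j(y')=\int y_1^jF\,\mathrm dy_1$. Choose $b_j\in C_c^\infty(-2,-1)$ with $\int u^ib_j(u)\,\mathrm du=\delta_{ij}$ for $0\le i<M$. The functions
$$F^l(y)=\sum_{j<M}\mu_j(y')\,2^{-l(j+1)}b_j(2^{-l}y_1),\qquad l\ge0,$$
have the same moments as $F$. Let $l_0\ge0$ be the first index with $2^{l_0}r\ge t$. Then $F^{l_0}$ vanishes on $B$, and there
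$$F=(F-F^0)+\sum_{l<l_0}(F^l-F^{l+1}).$$
The $l$-th summand is an atom of radius $A+4$ in the chart $(\omega,t,2^lr,w)$. Its size is at most $C2^{-l(1-1/p)}\operatorname{size}(F)$, and the square roots of these factors are summable. So in (B)–(D) we consider an atom with $\|F\|_{C^m}\le1$ and all $\mu_j=0$.

**(B) Separating frequencies.** Let $\hat F(\xi,y')$ be the Fourier transform in $y_1$. For $|\beta|\le M$ and all $a$,
$$|\partial_\xi^a\partial_{y'}^\beta\hat F|\le C_a\min\{|\xi|^{\max(M-a,0)},|\xi|^{-M}\}.$$
Fix a smooth compactly supported kernel on $\mathbb R^{d-1}$ with integral $1$ and vanishing moments of orders $1,\dots,M-1$. Define $S_kF$ by multiplying $\hat F$ by $\chi(2^{-k}\xi)-\chi(2^k\xi)$ and convolving in $y'$ with this kernel at scale $2^{-k}$.

Then $F=\sum_{k\ge1}F_k$ uniformly, where $F_k=S_kF-S_{k-1}F$. The function $\hat F_k$ is supported in $2^{-k}\le|\xi|\le6\cdot2^k$, $|y'|\le C$. Its derivatives of order $a$ are bounded by $C_a2^{k(a-M)}$, for every $a$.

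**(C) Sampling directions.** Let $\tau\in(0,1)$ and $\tau_k=2^{-5k}\tau$. For $s\in\tau_k\mathbb Z^{d-1}$ put
$$\psi_{k,s}(u)=\frac{\tau_k^{d-1}}{(2\pi)^d}\iint|\xi|^{d-1}\hat F_k(\xi,\eta)\,e^{i\xi(u-s\cdot\eta)}\,\mathrm d\eta\,\mathrm d\xi.$$
Poisson's summation formula gives
$$\sum_s\psi_{k,s}(y_1+s\cdot y')=\frac1{2\pi}\sum_{l\in\mathbb Z^{d-1}}\int e^{i\xi y_1}\hat F_k\Big(\xi,\ y'+\frac{2\pi l}{\tau_k\xi}\Big)\mathrm d\xi=F_k(y)+R_k(y),\tag{2.1}$$
where $R_k$ collects the terms with $l\ne0$.

Integration by parts in $\eta$ and $\xi$ yields
$$|\psi_{k,s}(u)|+|\psi_{k,s}'(u)|\le C2^{k(c-M)}(1+|s|+|u|)^{-3d-2},$$
where the exponent $c$ depends only on $d$. Cut $\psi_{k,s}$ into its restrictions to the intervals $[j,j+1)$, $j\in\mathbb Z$. The part of $\Pi$ where $j\le y_1+s\cdot y'<j+1$ has volume at most $C(1+|j|+|s|)^{d+1}$. So, for fixed $k$, the square roots of the costs of these ridge pieces add up to at most
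$$CW^{1/2}\tau_k^{1-d}2^{k(c-M)/2}.$$
Choose $M>c+10d$ and put $R=\sum R_k$. Then $\Lambda(F+R)\le C_\tau W^{1/2}$.

**(D) The remainder.** For small $\tau$, the integrand in (2.1) with $l\neq0$ vanishes unless
$$|y'|\ge2^{4k}|l|/\tau\qquad\text{and}\qquad|2\pi l/(\tau_k\xi)|\le2|y'|.$$
Each $\xi$-derivative of its second factor therefore costs at most $C4^k|y'|\le C|y'|^{3/2}$. On the set $\Pi'=\{|y'|^2\le36(1+|y_1|)\}$, each integration by parts in $\xi$ thus gains a factor $C|y_1|^{-1/4}$.

The number of contributing pairs $(k,l)$, the factors $2^k$, and $1/\tau$ are all bounded by fixed powers of $|y'|$. Hence for every $a$,
$$|\partial^\alpha R(y)|\le C_a\tau(1+|y_1|)^{-a}\qquad(y\in\Pi',\ |\alpha|\le m),$$
with $C_a$ independent of $\tau$. The functions $\chi(y_1)\chi(|y'|)$ and
$$\big(\chi(4^{-l}y_1)-\chi(4^{1-l}y_1)\big)\chi(2^{-l}|y'|),\qquad l\ge1,$$
are supported in $\Pi'$ and add up to $1$ on $\Pi$. They cut $R$ into atoms of radius $9$ in the charts $(\omega,t,4^lr,2^lw)$, of sizes at most $C\tau2^{-l}W$.

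Now fix $\tau$ small. By (A)–(D), every atom of size $1$ is a function with $\Lambda\le C$ plus atoms whose sizes have square roots adding up to at most $1/2$. We repeat the decomposition on the new atoms. The leftover tends to zero in $\mathcal L^p(B)$, and so $\Lambda\le2C$. □

## 3 Non-resonant Activation Functions

In this section $\sigma$ is regular and not resonant.

**Theorem 3.1 (Ridge representation of networks)** *For each $n$ there is $C_n$ such that $\Lambda(g)^2\le C_n\|g\|_p$ for all $g\in\operatorname{span}_n\mathcal G_\sigma$.*

Together with Lemma 2.1 this gives the two estimates of Theorem 1.2. They extend to $\vartheta$ because every Heaviside unit is an $\mathcal L^p$ limit of units of any given sigmoid, and $\|\cdot\|_{\mathcal S}$ is lower semicontinuous. The same observation gives $\mathcal S\subseteq\operatorname{cl}\mathcal G_\sigma^2$, and the last assertion of Theorem 1.2 follows.

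Section 3.1 provides the tool for cancellation within one scale, Section 3.2 arranges the scales into a tree, and Section 3.3 completes the proof. The scheme is that of profile decompositions, as in [Ge98]. The role of non-resonance resembles that of non-exceptional weights in Kondrat'ev's theory [Ko67].

### 3.1 Analytic Families

We use Cartan's theorem on division with bounds [GR65, Chapter II, Section D]. It states the following for functions $f_1,\dots,f_s$ holomorphic near $\zeta_0$. There are arbitrarily small closed polydiscs $\Delta$ centred at $\zeta_0$, each with a constant $C$, such that every $f$ holomorphic near $\Delta$ whose germ lies in the ideal $(f_1,\dots,f_s)$ equals $\sum h_if_i$ on $\Delta$, with $\sup_\Delta|h_i|\le C\sup_\Delta|f|$.

The use of finitely generated ideals to get estimates uniform in parameters is known; see [RoYo97].

**Lemma 3.2 (Finitely many functionals suffice)** *Let $\Theta$ be a holomorphic map from a neighbourhood of $\zeta_0\in\mathbb C^k$ to a complex Banach space $E$. Suppose that $\mathcal F\subseteq E^*$ separates the points of the linear span of the Taylor coefficients of $\Theta$ at $\zeta_0$. Then there are $\ell_1,\dots,\ell_s\in\mathcal F$ and $C$ with $\|\Theta(\zeta)\|\le C\sum_i|\ell_i(\Theta(\zeta))|$ near $\zeta_0$.*

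**Proof:** The ring of germs at $\zeta_0$ is Noetherian. So the ideal $I$ generated by the germs $\ell\circ\Theta$, $\ell\in\mathcal F$, has finitely many generators $\ell_i\circ\Theta$.

Let $\ell\in E^*$ and $a\ge1$. The Taylor coefficients of order less than $a$ span a finite-dimensional space, on which $\ell$ agrees with a linear combination of elements of $\mathcal F$. Hence $\ell\circ\Theta\in I+\mathfrak m^a$, where $\mathfrak m$ is the maximal ideal. Krull's intersection theorem gives $\ell\circ\Theta\in I$. Apply Cartan's theorem and take the supremum over $\|\ell\|\le1$. □

### 3.2 The Tree of Scales

Suppose that Theorem 3.1 fails. By Theorem 2.2, $\Lambda$ is finite on smooth functions. So there is a sequence of nonzero networks $g\in\operatorname{span}_n\mathcal G_\sigma$ with
$$\|g\|_p=o(\Lambda(g)^2).\tag{3.1}$$
We suppress the index of the sequence and pass to subsequences freely. Limits and the symbols $O$, $o$, $\lesssim$, $\asymp$ refer to this sequence, and their constants may depend on it.

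Every nonconstant unit can be written as $\sigma(-(1-\omega\cdot x-t)/\delta)$, with $|\omega|=1$ and $\delta>0$. The symmetry of $\sigma$ lets us replace $(\omega,t)$ by $(-\omega,2-t)$, at the price of a sign and an additive constant. So we may assume that $g$ is a constant plus a combination of units for which $\omega$ converges and $t$ converges in $[-\infty,1]$. We may also assume that
$$\text{no two units with }t\to1\text{ have opposite limit directions.}\tag{3.2}$$

For $z=(\omega,\phi)$ with $\phi\ge0$, put $\lambda_z(x)=1-\omega\cdot x-\phi^2$. To $z$ and $\rho>0$ we assign the chart with
$$t=\phi^2,\qquad w=\phi+\rho,\qquad r=\rho w,\qquad W=(\rho w^d)^{1/p}.$$
Let $\tilde z=(\tilde\omega,\tilde\phi)$, and let $\theta$ be the angle between $\omega$ and $\tilde\omega$. Direct substitution gives, in the chart of $(z,\rho)$,
$$\frac{\lambda_{\tilde z}}r=y_1\cos\theta+s\cdot y'+b,\qquad s=-\frac{\tilde\omega'}\rho,\qquad b=\frac{(1-\cos\theta)(1-\phi^2)+\phi^2-\tilde\phi^2}{r}.\tag{3.3}$$

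A *scale* is a bounded sequence of pairs $(z,\rho)$. We write $(\tilde z,\tilde\rho)\preceq(z,\rho)$ if $\tilde\rho+|z-\tilde z|=O(\rho)$, and call two scales equivalent if each precedes the other. Equivalent scales have comparable $r$ and comparable $w$. By (3.3) and $\theta=O(\rho)=O(w)$, the affine transition maps between their charts are bounded.

The scale $(z_i,\rho_i)$ of the $i$-th unit is defined by
$$z_i=(\omega,\phi_i),\qquad\phi_i=\sqrt{\max(t,0)},\qquad\rho_i(\phi_i+\rho_i)=\min(\delta^*,1),$$
where $\delta^*=\delta$ for type (E) and $\delta^*=\delta+\max(-t,0)$ for type (P). We may assume that any two of the numbers $1,\rho_i,\phi_i,|z_i-z_j|$ are comparable, or else that one is $o$ of the other. The *nodes* are the equivalence classes of the scales
$$(z_i,\ \rho_i+\rho_j+|z_i-z_j|),\qquad(z_i,\ \rho_i+\phi_i),$$
together with the *root*, which is the class with $\rho\asymp1$. The case $i=j$ gives the scales of the units. We assign the constant term of $g$ to the root.

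The nodes above a given node are totally ordered, so the nodes form a finite tree. The least upper bound $(z,\rho+\tilde\rho+|z-\tilde z|)$ of two nodes is again a node. Consequently, distinct children $J,J'$ of a node $Q$ satisfy
$$\rho_J,\ \rho_{J'}=o(\rho_Q),\qquad|z_J-z_{J'}|\asymp\rho_Q.\tag{3.4}$$

A node other than the root is a *cap* if $\phi=O(\rho)$, and is *thin* if $\rho=o(\phi)$. All nodes below a thin node are thin. If $J$ is thin, then $(z_J,\phi_J)$ represents a node strictly above it. So its parent $Q$ has $\rho_Q\lesssim\phi_J$, and $\rho_Q\asymp\phi_J$ unless $Q$ is thin.

We represent thin nodes with one of the centres $z_i$, caps with $\phi=0$, and the root with $\phi=0$, $\rho=1$. For $Q$ other than the root we multiply $\rho_Q$ by a large constant. This ensures that, in the chart of $Q$, formula (3.3) has $|s|,|b|\le1/10$ and $\cos\theta\to1$ for the centres of all units and nodes below $Q$.

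In the chart of $Q$ the ball converges to an open convex set $\Omega_Q$, which is

- the interior of the ball itself, if $Q$ is the root;
- the paraboloid $y_1>|y'|^2/2$, if $Q$ is a cap;
- the cylinder $|y'|^2<2-\lim\phi_Q^2$, if $Q$ is thin.

For a child $J$ of $Q$, let $Z_J$ be the limit, in the chart of $Q$, of the hyperplanes $\lambda_{z_J}=0$.

**Lemma 3.3 (Geometry of the tree)**

1. *The hyperplanes $Z_J$ of the children of $Q$ are distinct. If $J$ is thin, then $Z_J$ meets $\Omega_Q$. If $J$ is a cap, then $Z_J$ is tangent to $\Omega_Q$ at a single point.*
2. *Let $F$ be a sequence of atoms of bounded radius and size, in charts representing a node other than $Q$. Then, in the chart of $Q$, we have $W_QF\to0$ in measure on compact subsets of $\Omega_Q$.*

**Proof:** 1. For the root this follows from (3.2), (3.4) and the relation $\phi_J\asymp1$ for thin children.

For any other node, suppose $Z_J=Z_{J'}$. The formula for $s$ in (3.3) gives $|\omega_J-\omega_{J'}|=o(\rho_Q)$. The formula for $b$ then gives $\phi_J^2-\phi_{J'}^2=o(r_Q)$, and hence $\phi_J-\phi_{J'}=o(\rho_Q)$. This contradicts (3.4).

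Every hyperplane $y_1+s\cdot y'+b=0$ meets the cylinder. If $Q$ is a cap, the equation of $Z_J$ is
$$y_1-\tfrac12|y'|^2+\tfrac12|y'+s|^2=\lim(\phi_J/\rho_Q)^2.$$
The right side is positive for thin $J$ and zero for a cap $J$, as required.

2. Suppose that the transition maps between the charts of two nodes, and their inverses, are bounded along a subsequence. Comparing largest singular values and determinants gives $r\asymp\tilde r$ and $w\asymp\tilde w$, so $\rho\asymp\tilde\rho$. Either both nodes are the root, or $\rho\to0$.

In the second case (3.3) gives $\sin\theta=O(\rho)$ and $b=O(1)$. If $\theta\to\pi$, then $2-\phi^2-\tilde\phi^2\to0$, contrary to (3.2). Thus $\theta=O(\rho)$ and $\phi^2-\tilde\phi^2=O(r)$, which gives $|z-\tilde z|=O(\rho)$. So the two nodes coincide.

For distinct nodes, the transition maps therefore leave every compact subset of the affine group. In the chart of $Q$, the function $W_QF$ is supported in an ellipsoid $D$, the image of a fixed ball, and is bounded by $C|D|^{-1/p}$. If $|D|\to\infty$, we are done. If $|D|$ stays bounded, then $D$ meets each fixed ball in a set of measure $o(1)$. Otherwise $D$ would contain a ball of fixed radius with bounded centre, and the transition maps would stay in a compact set. □

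### 3.3 Proof of Theorem 3.1

Let $u_Q$ be the sum of the terms of $g$ whose scale is $Q$. Put $g_Q=\sum_{J\preceq Q}u_J$, and let $c_Q$ be the sum of the output weights in $g_Q$.

For $Q$ other than the root we describe the tail of $g_Q$ on the set $\Gamma=\{|y_1|\ge1+|y'|\}$. For caps we always restrict attention to $y_1>0$. The interior of $\Gamma$ contains $\Pi\cap\{|y_1|\ge5\}$. The projective coordinates $v=(1/y_1,y'/y_1)$ map $\Gamma$ onto
$$V=\{|v_1|+|v'|\le1,\ v_1\ne0\},$$
with $v_1>0$ for caps. Define $\Phi_Q$ on $V$ by
$$W_Qg_Q=W_Qc_Q1_{\{y_1<0\}}+|y_1|^{-\nu}\Phi_Q(v),\tag{3.5}$$
and define $\Phi_Q^0$ in the same way from $u_Q$.

**(A) Units of one scale.** In the chart of $Q$, each term of $u_Q$ is a multiple of one of the functions
$$\sigma(-L),\qquad L^{-\nu}h(\varepsilon/L),\qquad e^{-L}h(\varepsilon e^{-L}),\tag{3.6}$$
where $L$ is a convergent sequence of affine functions and $\varepsilon\to0$. The three forms arise as follows.

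- If $t/\delta$ is bounded below, take $L=(1-\omega\cdot x-t)/\delta$. For the constant term take $L=0$.
- If $t/\delta\to-\infty$ and $\sigma$ is of type (P), take $L=(1-\omega\cdot x-t)/|t|$ and $\varepsilon=\delta/|t|$. Then $L\ge1$ on $B$.
- If $t/\delta\to-\infty$ and $\sigma$ is of type (E), take $L=(1-\omega\cdot x)/\delta$ and $\varepsilon=e^{t/\delta}$.

Thin nodes have only the first form. Away from the root we have $\delta^*\asymp r_Q$, and so $L=\kappa(y_1+s\cdot y'+b)$ with $\lim\kappa\in(0,\infty)$. If the constant multiplying $\rho_Q$ was chosen large enough, then $|s|,|b|\le1/5$.

Let $X_Q$ be a compact convex neighbourhood of $\overline{\Omega}_Q\cap\{|y_1|\le6\}$. We take it so small that $\lim L>1/2$ on it for terms of the second form. Put
$$\alpha_Q=\|W_Qu_Q\|_{C^m(X_Q)}+\|\Phi_Q^0\|_{C^m(V)},$$
omitting the last term at the root. We claim that there are finitely many fixed points $y^i\in\Omega_Q\cap X_Q$ with
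$$\alpha_Q\lesssim\sum_i|W_Qu_Q(y^i)|.\tag{3.7}$$

Let $\zeta$ collect the coefficients of the functions $L$, the numbers $\varepsilon$, and the multipliers of the functions (3.6) in $W_Qu_Q$. By homogeneity we may assume that the multipliers form a unit vector, and then that $\zeta\to\zeta_0$.

Write $L=y_1D(v)$, where $D=\kappa(1+s\cdot v'+bv_1)$, and put $H(u)=u^{-\nu}\sigma(-1/u)$. The three forms contribute to $\Phi^0_Q$ the functions
$$\operatorname{sgn}(v_1)D^{-\nu}H(|v_1|/D),\qquad D^{-\nu}h(\varepsilon v_1/D),\qquad v_1^{-\nu}e^{-D/v_1}h(\varepsilon e^{-D/v_1}).$$
For both types of tail, $H$ is holomorphic, with each derivative bounded, in a sufficiently narrow sector around any interval $(0,C]$. Hence $\zeta\mapsto(W_Qu_Q,\Phi_Q^0)$ is holomorphic near $\zeta_0$, with values in $C^m(X_Q)\times C^m(V)$.

A linear combination of the Taylor coefficients of this map comes from one analytic function on the connected set $X_Q\cup\Gamma$ (on $X_Q$ alone at the root). On $\Gamma$ that function has the form $c1_{\{y_1<0\}}+|y_1|^{-\nu}\Phi$ with $\Phi$ bounded. If it vanishes on $\Omega_Q\cap X_Q$, then it vanishes identically. For thin $Q$, letting $y_1\to-\infty$ gives $c=0$, so in all cases $\Phi=0$. Thus Lemma 3.2 applies with point evaluations and gives (3.7).

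The same formulas show that, for each member of the sequence, $\Phi_Q$ extends smoothly to $v_1=0$ from either side on which it is defined.

**(B) From a child to its parent.** Let $J$ be a child of $Q$. For $\rho_J\le\rho\le\rho_Q$, let $J(\rho)$ be the chart of $(z_J,\rho)$ and let $W(\rho)$ be its weight. Put $q=\rho_J/\rho$. We define a function $P_J$, the part of $g_J$ that remains visible at the scale of $Q$.

If $J$ is thin, put $P_J=c_J1_{\{\lambda_{z_J}<0\}}$. Since $\rho\lesssim\phi_J$, we have $W(\rho)/W_J\asymp q^{-1/p}$. In the chart $J(\rho)$, with $q'=r_J/r$, formula (3.5) reads
$$W(\rho)(g_J-P_J)=|y_1|^{-\nu}\,\frac{W(\rho)}{W_J}(q')^\nu\,\Phi_J(q'v_1,qv').\tag{3.8}$$
Here $q'\le q$ and $q'\asymp q$, so the constant factor is of order $q^{\nu-1/p}$. We put $\beta_J=W(\rho_Q)|c_J|$.

If $J$ is a cap, then in the chart $J(\rho)$
$$W(\rho)g_J=y_1^{-\nu}\,q^{-j_*}\,\Phi_J(q^2v_1,qv').\tag{3.9}$$
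Give $v_1$ degree $2$ and the other variables degree $1$. A monomial of degree $e$ in $\Phi_J$ is multiplied in (3.9) by $q^{e-j_*}$. *Since $\sigma$ is not resonant, no monomial has $e=j_*$.* This is the only use of non-resonance.

Define $P_J$ by (3.9), with $\Phi_J$ replaced by the part $T_J$ of its Taylor series at $0$ of degree less than $j_*$. This definition does not depend on $\rho$. Let $\beta_J$ be the largest absolute value of a coefficient of $q^{-j_*}T_J(q^2v_1,qv')$ at $\rho=\rho_Q$. Let $j_0\le d$ be the least nonnegative integer exceeding $j_*$. By Taylor's formula, $(\Phi_J-T_J)(q^2v_1,qv')$ has $C^m$ norm $O(q^{j_0}\|\Phi_J\|_{C^m(V)})$ on bounded parts of its domain.

In both cases we obtain $\gamma>0$ with the following two properties. First, for each fixed $K\ge1$ and all $q\le1/K$, in the chart $J(\rho)$,
$$W(\rho)(g_J-P_J)=|y_1|^{-\nu}\Psi(v)\quad\text{on }KV,\qquad\|\Psi\|_{C^m(KV)}\lesssim q^\gamma\|\Phi_J\|_{C^m(V)}.\tag{3.10}$$
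Second,
$$\text{the coefficients of }W(\rho)P_J\text{ in the chart }J(\rho)\text{ are }O\big(\beta_J(\rho/\rho_Q)^\gamma\big).\tag{3.11}$$

Since $g\neq0$, some $\alpha_Q$ is positive. Multiplying $g$ by a scalar preserves (3.1), so we normalise it by
$$\max\{\max_Q\alpha_Q,\ \max_J\beta_J\}=1.\tag{3.12}$$

We claim that $\|\Phi_Q\|_{C^m(V)}=O(1)$ for every node other than the root, and argue by induction from the leaves. Let $J$ be a child of $Q$. By (3.3), on $V$ the quotient $\lambda_{z_J}/(r_Qy_1)$ is an affine function of $v$ with values in $[1/2,2]$. So $\lambda_{z_J}$ and $y_1$ have the same sign there. Moreover, the projective coordinates of $J(\rho_Q)$ are smooth functions of $v$, bounded together with their derivatives. By (3.10) and (3.11), the contribution of $g_J$ to $\Phi_Q$ is bounded in $C^m(V)$. The contribution of $u_Q$ is at most $\alpha_Q$. This proves the claim.

**(C) Decomposition into atoms.** Let $\chi_Q=\chi(y_1)$ in the chart of $Q$. At the root, $\chi_Q=1$ on $B$. For a child $J$ of $Q$, let $l_J$ be the largest $l$ with $2^l\rho_J\le\rho_Q$; thus $l_J\to\infty$. For $0\le l\le l_J$ let $\chi_J^l=\chi(y_1)$ in the chart $J(2^l\rho_J)$, and put $\chi_J^{l_J+1}=\chi_Q$. Telescoping along the edges of the tree gives, on $B$,
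$$g=\sum_Q\chi_Qu_Q+\sum_{J\ne\mathrm{root}}\ \sum_{l=0}^{l_J}F_{J,l},\qquad F_{J,l}=(\chi_J^{l+1}-\chi_J^l)\,g_J.\tag{3.13}$$

Each $\chi_Qu_Q$ is an atom of bounded radius and size, because $\alpha_Q\le1$.

Consider $F_{J,l}$ in the chart $J(2^l\rho_J)$. For $l<l_J$ it vanishes unless $5\le|y_1|\le24$, and this part of $\Pi$ is a compact subset of the interior of $\Gamma$. For $l=l_J$ it vanishes on $B$ unless $c\le|y_1|\le C$, for suitable constants $c,C>0$. Indeed, both cutoffs vanish on $B$ for large $|y_1|$. By (3.3) and $B\subseteq\Pi$, both equal $1$ on $B$ for small $|y_1|$.

Multiply $F_{J,l}$ by a fixed cutoff equal to $1$ on the relevant compact part of $\Pi$. Apply (3.10) and (3.11), with $K=1$ for $l<l_J$ and a large fixed $K$ for $l=l_J$. We find that $F_{J,l}$ is an atom of bounded radius with
$$\operatorname{size}(F_{J,l})\lesssim2^{-\gamma l}+2^{-\gamma(l_J-l)}.\tag{3.14}$$
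Theorem 2.2 now gives $\Lambda(g)=O(1)$. By (3.1), $\|g\|_p\to0$.

**(D) The limit at a node vanishes.** Fix $Q$ and work in its chart. By (3.12) and the Arzelà–Ascoli theorem, we may assume that $W_Qu_Q$ converges locally uniformly on $\overline\Omega_Q$ to a continuous function $U_0$. For each child $J$ we may assume that the coefficients of $W_QP_J$ converge, as does the transition map to the chart $J(\rho_Q)$. Call the limit function $U_J$. By (3.10),
$$W_Qg_Q\to U=U_0+\sum_JU_J$$
uniformly on every compact set $Y\subseteq\Omega_Q\setminus\bigcup_JZ_J$.

Fix such a set $Y$ and a large integer $k$. In (3.13), attach to each node $Q'$ the following atoms: $\chi_{Q'}u_{Q'}$, the first $k$ atoms of the edge to its parent, and the last $k$ atoms of the edge from each child. Three facts hold.

- The atoms attached to $Q$ add up to $\chi_Q^kg_Q-\sum_J\chi_J^{l_J+1-k}g_J$, with $\chi_Q^k=1$ at the root. For large $k$ this eventually equals $g_Q$ on $Y$.
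- The atoms attached to other nodes, multiplied by $W_Q$, tend to zero in measure on $Y$, by Lemma 3.3.
- The unattached atoms have total $\mathcal L^p(B)$ norm $O(2^{-\gamma k})$, by (3.14).

Since $\mathrm dx=W_Q^p\,\mathrm dy$ and $\|g\|_p\to0$, Fatou's lemma gives $\|U\|_{\mathcal L^p(Y)}\lesssim2^{-\gamma k}$. As $k$ and $Y$ are arbitrary, $U=0$ on $\Omega_Q\setminus\bigcup_J Z_J$.

**(E) Separating the singularities.** If $J$ is thin, then $U_J$ is a multiple of the indicator of a half-space bounded by $Z_J$. By Lemma 3.3 there is a point of $Z_J\cap\Omega_Q$ at which all other summands of $U$ are continuous. Hence $U_J=0$.

If $J$ is a cap, then all other summands of $U$ are bounded near the point where $Z_J$ touches $\Omega_Q$. So $U_J$ is bounded there as well. In the limit coordinates of $J(\rho_Q)$, approach this point along the curves $(u^2y_1,uy')$, where $|y'|^2<2y_1$ and $u\downarrow0$. They lie in $\Omega_Q$ for small $u$. The part of $U_J$ of degree $e$ scales as $u^{-2\nu-e}$, and these exponents are distinct and negative. Thus each part vanishes on an open set, and again $U_J=0$.

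It follows that $\beta_J\to0$ for all children $J$ of $Q$, and that $U_0=0$. By (3.7), $\alpha_Q\to0$. As $Q$ was arbitrary, this contradicts (3.12). □

## 4 Applications

We first prove Theorem 1.3, using the monomial of degree $j_*$ that was excluded in part (B) above. We then compare rates for individual functions.

### 4.1 Resonant Activation Functions

**Proof of Theorem 1.3:** Write $j=j_*$. If an affine function $L$ is positive on $B$, then $\sigma(-RL)/\sigma(-R)\to L^{-\nu}$ uniformly on $B$ as $R\to\infty$. Take $L=\delta+1-x_1-sx_2$ with $|s|<\delta$. A derivative of order $j$ in $s$ is a limit of difference quotients with $j+1$ terms. Therefore
$$u_\delta(x)=\frac{x_2^{\,j}}{(\delta+1-x_1)^{\nu+j}}\in\operatorname{cl}\operatorname{span}_{j+1}\mathcal G_\sigma.$$

By (1.1), $\nu+j/2=(d+1)/(2p)$. For small $t$, the integral of $|u_0|^p$ over the section $1-x_1=t$ of $B$ is comparable to
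$$t^{(d-1)/2-p(\nu+j/2)}=t^{-1}.$$
By monotone convergence, $\|u_\delta\|_p\to\infty$ as $\delta\to0$.

On the other hand, $|u_\delta|^p\le C(1-x_1)^{-(d+1)/2}$ on $B$, and the cap $1-x_1<t$ has volume $O(t^{(d+1)/2})$. So the decreasing rearrangement of $|u_\delta|$ at the point $\tau$ is at most $C\tau^{-1/p}$, uniformly in $\delta$. Consequently,
$$\int_S|u_\delta|^{p-1}\le C|S|^{1/p}\qquad\text{for every measurable }S\subseteq B.$$

Let $\ell_\delta$ be integration against $\operatorname{sgn}(u_\delta)|u_\delta|^{p-1}/\|u_\delta\|_p^{p-1}$. This functional has norm $1$, takes the value $1$ at $\bar u_\delta=u_\delta/\|u_\delta\|_p$, and satisfies
$$|\ell_\delta(f)|\le\eta_\delta\|f\|_{\mathcal S},\qquad\eta_\delta=C\|u_\delta\|_p^{1-p}\to0.$$
Since $\bar u_\delta\in\operatorname{cl}\mathcal G_\sigma^{j+1}$, the $\mathcal S$-variation is unbounded on $\mathcal G_\sigma^{j+1}$.

Let $f\in\operatorname{span}_N\mathcal G_\varrho$. If $\|f\|_p>2$, then $\|\bar u_\delta-f\|_p>1$. Otherwise Theorem 1.2, applied to $\varrho$, gives
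$$\|\bar u_\delta-f\|_p\ge\ell_\delta(\bar u_\delta-f)\ge1-2C_N\eta_\delta.$$
Letting $\delta\to0$ shows that the supremum in the theorem is at least $1$. The zero approximant shows that it is at most $1$. □

### 4.2 Comparison of Rates

Suppose first that $\sigma$ is regular and not resonant. A network that approximates $f$ at least as well as zero does has norm at most $2\|f\|_p$. So Theorem 1.2 gives, for every sigmoid $\varrho$ and all $n,N\ge1$,
$$\|f-\operatorname{span}_N\mathcal G_\varrho\|_p\le\|f-\operatorname{span}_n\mathcal G_\sigma\|_p+\frac{2C_n}N\|f\|_p.\tag{4.1}$$
Minimising over $n$, we see that any prescribed rate for $\sigma$ forces a definite rate for $\varrho$. With resonance no such implication survives.

**Theorem 4.1 (Arbitrary gap between rates)** *Let $\sigma$ and $\varrho$ be as in Theorem 1.3, and put $n_0=j_*+1$. Let $(\varepsilon_n)$ and $(a_N)$ be positive sequences decreasing to $0$. Then there is $f\in\mathcal L^p(B)$ with $\|f\|_{\sigma,n_0}<\infty$ such that*
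$$\|f-\operatorname{span}_n\mathcal G_\sigma\|_p\le\varepsilon_n\quad(n\ge n_0),\qquad\|f-\operatorname{span}_N\mathcal G_\varrho\|_p\ge a_N\quad(N\ge1).$$

**Proof:** We use a gliding hump argument. Put $c_1=4a_1$ and $c_{l+1}=\min\{c_l/8,\ \varepsilon_{(l+1)n_0}/2\}$, so that
$$\sum_{i>l}c_i\le\min\{c_l/4,\ \varepsilon_{(l+1)n_0}\}.$$
Choose $0=N_0<N_1<\cdots$ with $a_N\le c_{l+1}/4$ for $N>N_l$.

We choose $g_l\in\mathcal G_\sigma^{n_0}$ inductively. Networks with activation $\varrho$ are dense in $\mathcal L^p(B)$, for instance by Section 2. So $\sum_{i<l}c_ig_i$ lies within $c_l/4$ of $\operatorname{span}_{N'}\mathcal G_\varrho$ for some $N'$. By Theorem 1.3, we can take $g_l$ at distance at least $3/4$ from $\operatorname{span}_{N_l+N'}\mathcal G_\varrho$.

Let $f=\sum c_lg_l$, so that $\|f\|_{\sigma,n_0}\le\sum c_l$. For $ln_0\le n<(l+1)n_0$, the first $l$ terms approximate $f$ within $\varepsilon_n$. For $N_{l-1}<N\le N_l$,
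$$\|f-\operatorname{span}_N\mathcal G_\varrho\|_p\ge\big(\tfrac34-\tfrac14-\tfrac14\big)c_l\ge a_N.\qquad\square$$

**Corollary 4.2 (Arctangent versus logistic function)** *Let $\sigma=\frac12+\frac1\pi\arctan$, and let $\varrho$ be the logistic or the Heaviside function. The following are equivalent.*

1. *$p$ is one of the numbers $\frac{d+1}2,\frac{d+1}3,\dots,\frac{d+1}d$.*
2. *For some $n\ge2$, the normalised variations $\|\cdot\|_{\sigma,n}$ and $\|\cdot\|_{\varrho,n}$ are not equivalent.*
3. *For any two positive sequences $(\varepsilon_n)$ and $(a_N)$ decreasing to $0$, some $f\in\mathcal L^p(B)$ has $\sigma$-errors at most $\varepsilon_n$ and $\varrho$-errors at least $a_N$, for all large $n$ and $N$.*

*For $p=2$ these statements hold exactly when $d$ is odd.*

**Proof:** Since $\nu=1$ and $p>1$, statement 1 says that $\sigma$ is resonant. In that case Theorems 1.2, 1.3 and 4.1 give statements 2 and 3.

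Otherwise Theorem 1.2 refutes statement 2. By (4.1), a function with $\sigma$-errors $O(\varepsilon_n)$ has $\varrho$-errors $O(b_N)$, where $b_N=\inf_n(\varepsilon_n+C_n/N)$. We may assume $C_n\ge1$, so $0<b_N\to0$. The choice $a_N=\sqrt{b_N}$ refutes statement 3. □

In $\mathcal L^2$ on the three-dimensional ball we have $j_*=0$ for the arctangent, so a single unit already shows the effect. For the sigmoid built from $t/\sqrt{1+t^2}$, the resonant dimensions in $\mathcal L^2$ are $7,9,11,\dots$.

## 5 Conclusion

For regular sigmoids on the ball, the independence of the activation function found in [Sa08] survives normalisation, up to constants, exactly when there is no resonance. In that case blocks of two units already give all that Theorem 1.1 can give, and the resulting norm is the variation with respect to normalised slabs. In the resonant case a network of fixed size can spread its $\mathcal L^p$ mass evenly over arbitrarily many scales near a boundary point. No bounded number of logistic or Heaviside units can follow it.

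The results have the following limitations.

- The constants $C_n$ come from a compactness argument, and we have no bound on their growth in $n$.
- The resonant norm $\|u_\delta\|_p^p$ grows only like $\log(1/\delta)$, so our examples use very large weights.
- The resonance condition depends on the domain. On the cube $[0,1]^d$, the argument of Section 4.1 applied to $(\delta+x_1+x_2)^{-1}$ shows that slab variation is unbounded on $\mathcal L^2$-normalised arctangent units for every $d\ge2$. We have not classified the resonances of other convex bodies.
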